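# SHARP LOCAL CONVERGENCE ORDERS OF A TWO-STEP PRIMAL-DUAL INTERIOR POINT METHOD FOR NONLINEAR SEMIDEFINITE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-step interior point method of Yamakawa and Yamashita solves two Newton equations with one scaled coefficient matrix. Its barrier parameter is the $(1+\tau)$-th power of the Karush-Kuhn-Tucker (KKT) residual, where $\tau<1/2$. We ask what happens for larger $\tau$, with the HKM or NT scaling, near a KKT point that satisfies the usual regularity assumptions. From suitably centered starting points, the method converges superlinearly for every $\tau\in(0,1)$, with R-order at least $\min\{1+\tau,q(\tau)\}$, where $q(\tau)=(1+\sqrt{5-4\tau})/2$. This bound is best possible for each $\tau$. For a class of problems with a $2\times2$ matrix constraint, including an explicit convex problem, the order from the central path is exactly $1+\tau$ when $\tau<1/2$ and exactly $q(\tau)$ when $1/2<\tau<1$. Thus it jumps down from $3/2$ to $(1+\sqrt3)/2$. With $s\ge3$ equations per matrix, every order between $1$ and $(s+1)/2$ is attained from points close to the central path. If $1+\tau>(s+1)/2$, then on the above class the iterates leave a fixed neighborhood of the path.

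**Keywords:** Optimization, nonlinear semidefinite programming problem, primal-dual interior point method, simplified Newton method, order of convergence

## 1. Introduction

This paper concerns the nonlinear semidefinite programming (SDP) problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad g(x)=0,\quad X(x)\succeq0,\tag{1.1}$$

with twice continuously differentiable data $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$. Here $\mathbf S^p$ is the space of real symmetric matrices of size $p$.

Interior point methods for (1.1) commonly use the HRVW/KSH/M (HKM) or Nesterov-Todd (NT) scaling. These scalings give a symmetric Schur complement, but they complicate the local analysis. For linear SDP, Kojima, Shida and Shindoh [2] exhibited this difficulty. They, and Luo, Sturm and Zhang [3], obtained superlinear convergence by shrinking the neighborhood of the central path.

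For (1.1), Yamashita and Yabe [10] proved superlinear convergence with two scaled Newton steps per iteration. Okuno [5] obtained orders below $4/3$ for a two-step method with Monteiro-Tsuchiya directions. Yamakawa and Yamashita [9] showed that the two steps may share one coefficient matrix. They take the $(1+\tau)$-th power of the KKT residual as the barrier parameter, and their proof gives the order $1+\tau$ for $\tau<1/2$.

The reuse of a matrix is classical. For smooth equations, $s$ Newton steps with one Jacobian have order $s+1$ [7]. Wright and Zhang [8] applied this idea to linear complementarity problems. For linear SDP, recent work gives complexity bounds with one NT factorization per iteration [11], and high orders [4] with the unscaled direction of [1]. To our knowledge, no result says whether the restriction $\tau<1/2$ in [9] comes from the method or from its proof, or what the method does without it.

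We answer these questions locally, under the regularity assumptions of [9]. For every $\tau\in(0,1)$, the errors $\varepsilon_k$ obey the secant-type recursion

$$\varepsilon_{k+1}=O\big(\varepsilon_k^{1+\tau}+\varepsilon_k\varepsilon_{k-1}^{1-\tau}\big).\tag{1.2}$$

It suffices to start near the solution in a neighborhood of the central path of fixed width, with a residual that is not too large relative to the duality gap (Theorem 4.1). The second term in (1.2) leads to the order

$$q(\tau):=\frac{1+\sqrt{5-4\tau}}{2},$$

the positive root of $q^2=q+1-\tau$.

This term cannot be removed. We describe a class of problems with $p=2$ by five strict inequalities on derivatives of the data, and give a convex member. On this class, the method started on the central path near the solution behaves as follows (Theorems 4.2 and 5.1).

| Exponent | Behavior |
|---|---|
| $0<\tau<1/2$ | order exactly $1+\tau$ |
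| $1/2<\tau<1$ | order exactly $q(\tau)<(1+\sqrt3)/2$ |
| $\tau>1$ | leaves a fixed neighborhood of the central path |

For $\sqrt2-1<\tau<1/2$, both $1+\tau$ and the smaller order $q(\tau)$ occur on this class, depending on the starting point. The threshold $1/2$ is also sharp for a linear SDP, with starting points in the neighborhoods of [9] (Theorem 5.2). For $s$ steps per matrix, the threshold for the order is $(s+1)/2$, half the classical value.

Section 2 fixes the optimality conditions, and Section 3 states the method. Section 4 proves the upper bounds on the errors, and Section 5 proves their sharpness. Section 6 concludes the paper.

We use the following notation. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. We put $\operatorname{sym}(A):=(A+A^\top)/2$ and $A\circ B:=\operatorname{sym}(AB)$ for $A,B\in\mathbf S^p$. The map $\operatorname{svec}$ is the usual isometry from $\mathbf S^p$ onto $\mathbf R^{p(p+1)/2}$, and $[u,v,z]$ is a stacked vector. We write $A\asymp B$ if $A,B>0$, $A=O(B)$ and $B=O(A)$. Implied constants depend only on the problem and on fixed parameters. The R-order of a sequence $\varepsilon_k\to0$ is $\liminf_k|\log\varepsilon_k|^{1/k}$.

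## 2. Preliminaries

Let $w:=[x,y,\operatorname{svec}(Z)]$, and abbreviate $X(x)$ to $X$. The Lagrangian of (1.1) is $L(w):=f(x)-g(x)^\top y-\operatorname{tr}(XZ)$. Fix $\kappa\ge0$. The generalized shifted barrier KKT conditions of [9] are

$$r(w,\mu):=\big[\nabla_xL(w),\ g(x)+\kappa\mu y,\ \operatorname{svec}(X\circ Z-\mu I)\big]=0,\qquad X\succeq0,\quad Z\succeq0.$$

The case $\mu=0$ gives the KKT conditions.

Let $M(w,\mu)$ be the Jacobian of $r(\cdot,\mu)$. The difference $M(w,\mu)-M(w,0)$ is $\mu$ times a constant matrix. With a direction $\Delta=[\Delta x,\Delta y,\operatorname{svec}(\Delta Z)]$ at $w$ we always associate

$$U:=\sum_{i=1}^n\Delta x_i\,\frac{\partial X}{\partial x_i}(x).$$

The third component of $M(w,\mu)\Delta$ is then $\operatorname{svec}(Z\circ U+X\circ\Delta Z)$.

The set of interior points is $\mathcal W:=\{w\mid X\succ0,\ Z\succ0\}$. For $\theta,\eta>0$, we use the standard neighborhood

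$$\mathcal N(\theta,\eta):=\{w\in\mathcal W\mid\|X^{1/2}ZX^{1/2}-\eta I\|\le\theta\eta\}.$$

## 3. Interior Point Method with a Reused Coefficient Matrix

We first express the effect of the scaling by one formula, and then state the algorithm.

### 3.1. Newton equation with the HKM or NT scaling

At $w\in\mathcal W$, the scaled linearization of the complementarity condition is $\Delta Z+\mathcal HU=\mu X^{-1}-Z$ (see [6, 10]). Here

$$\mathcal HU:=\operatorname{sym}(X^{-1}UZ)\quad\text{(HKM)},\qquad\mathcal HU:=W^{-1}UW^{-1}\quad\text{(NT)},$$

with $W:=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2}$. As in [9, 10], we apply the operator $Y\mapsto X\circ Y$ to this equation. The Newton equation becomes $M_P(w,\mu)\Delta=-r(w,\mu)$, where

$$M_P(w,\mu)\Delta:=M(w,\mu)\Delta+[0,0,\operatorname{svec}(\mathcal PU)],\qquad\mathcal PU:=X\circ\mathcal HU-Z\circ U.\tag{3.1}$$

For HKM, the next formula is a rewriting of [10, Lemma 4].

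**Lemma 3.1.** *Let $S:=XZ$, and let $\nu:=1$ for HKM and $\nu:=1/2$ for NT. Then*

$$\mathcal PU=\frac1{2\nu}\operatorname{sym}\big(S^\nu UZS^{-\nu}-UZ\big).$$

*Proof.* We have $X^{-1}=ZS^{-1}$. For HKM, this gives $X\circ\mathcal HU=\frac12\operatorname{sym}(UZ+SUZS^{-1})$. For NT, we have $XW^{-1}=S^{1/2}$ and $W^{-1}=ZS^{-1/2}$, so $X\circ\mathcal HU=\operatorname{sym}(S^{1/2}UZS^{-1/2})$. $\square$

### 3.2. The method with $s$ steps per matrix

**Algorithm 3.1.**

**Step 0.** (Initialize) Fix the HKM or NT scaling, $\kappa\ge0$, $\tau>0$, an integer $s\ge2$ and $w_0\in\mathcal W$. Let $k:=0$.

**Step 1.** (Barrier parameter) Let $\mu_k:=\|r(w_k,0)\|^{1+\tau}$.

**Step 2.** (Newton steps) Let $w^0:=w_k$. For $j=1,\dots,s$, compute

$$M_P(w_k,\mu_k)\Delta^j=-r(w^{j-1},\mu_k),\qquad w^j:=w^{j-1}+\Delta^j.\tag{3.2}$$

**Step 3.** (Update) Let $w_{k+1}:=w^s$, increase $k$ by one, and return to Step 1.

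For $s=2$ and $\tau<1/2$, this is [9, Algorithm 3.2] without its stopping test. The points $w^1,\dots,w^{s-1}$ need not be interior, because no scaling is formed there. When we study one iteration, we drop the index $k$, put $r^j:=r(w^j,\mu)$, and write $U^j$ for the matrix associated with $\Delta^j$ at $w$.

## 4. Local and Superlinear Convergence of Algorithm 3.1

In this section, we estimate the diagonal and off-diagonal blocks of the residual separately. This lets us treat points at which $M_P$ is far from the Jacobian at the solution.

### 4.1. Assumptions and block estimates

The following assumption, taken from [9, 10], holds in the rest of the paper.

**Assumption 1.** The point $w^*$ is a KKT point of (1.1) with the following properties.

- (A1) The map $M(\cdot,0)$ is Lipschitz continuous near $w^*$.
- (A2) The second-order sufficient, strict complementarity and nondegeneracy conditions hold (see [9, Appendix A]).

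We use (A2) only through two facts. First, $M_*:=M(w^*,0)$ is nonsingular [10, Theorem 1]. Hence, for $w\ne w^*$ near $w^*$,

$$\|r(w,0)\|\asymp\|w-w^*\|,\qquad r(w,\mu)=r(w,0)+O(\mu).\tag{4.1}$$

Secondly, after an orthogonal change of basis, which does not affect the algorithm,

$$X(x^*)=\operatorname{diag}(X^*_{11},0),\qquad Z^*=\operatorname{diag}(0,Z^*_{22}),\qquad X_{11}^*\succ0,\quad Z_{22}^*\succ0.$$

Double subscripts refer to this partition. For small $\eta>0$, the equation $r(w,\eta)=0$ has a unique solution $\bar w(\eta)$ near $w^*$, and it is interior [9, Lemma 4.1]. These points form the central path.

For $\xi=[\xi_1,\xi_2,\operatorname{svec}(R)]$, let $|\xi|_D:=\|R_{11}\|+\|R_{22}\|$. With a pair $(w,\eta)$, where $\eta>0$, we associate

$$\varepsilon:=\|w-w^*\|,\qquad b:=\frac\varepsilon\eta,\qquad\lambda:=\frac{|r(w,\eta)|_D+\varepsilon^2}{\eta}.$$

Note that $b\varepsilon\le\lambda$, while $b$ itself may be large.

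**Lemma 4.1.** *Let $\varepsilon$ be sufficiently small.*

*(a) If $\lambda$ is sufficiently small, then $w\in\mathcal W$, $\eta=O(\varepsilon)$, $\varepsilon=O(b\varepsilon)$, and*

$$Z_{11}=\eta X_{11}^{-1}+O(\lambda\eta),\qquad X_{22}=\eta Z_{22}^{-1}+O(\lambda\eta),\qquad\frac S\eta=I+\begin{bmatrix}O(\lambda)&O(b)\\O(\varepsilon)&O(\lambda)\end{bmatrix}.\tag{4.2}$$

*(b) If $w\in\mathcal N(\theta,\eta)$, then $|r(w,\eta)|_D=O(\theta\eta+\varepsilon^2)$.*

*Proof.* (a) The blocks $X_{12}$, $Z_{12}$, $X_{22}$ and $Z_{11}$ are $O(\varepsilon)$. Hence $X_{11}\circ(Z_{11}-\eta X_{11}^{-1})=O(\lambda\eta)$. The operator $Y\mapsto X_{11}\circ Y$ has a bounded inverse, which gives the first formula. The second follows in the same way. These two formulas imply $\eta=O(\varepsilon)$, and block multiplication gives the third. The Schur complement of $X_{11}$ in $X$ is $\eta Z_{22}^{-1}+O(\lambda\eta)\succ0$. Thus $X\succ0$, and similarly $Z\succ0$.

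(b) The matrices $X^{1/2}ZX^{1/2}$ and $Z^{1/2}XZ^{1/2}$ have the same eigenvalues. Therefore $(S-\eta I)X$ and $Z(S-\eta I)$ are $O(\theta\eta)$. Take the $(1,1)$ block of the former and the $(2,2)$ block of the latter. Since $S_{12}=O(\varepsilon)$, we get $S_{ii}-\eta I=O(\theta\eta+\varepsilon^2)$ for $i=1,2$. $\square$

The next lemma is proved in Appendix A.

**Lemma 4.2.** *Let $\varepsilon$ and $\lambda$ be sufficiently small. There is a linear operator $\mathcal P_2$ of norm $O(\lambda)$ such that $\mathcal P_2X_{22}=\mathcal P_2Z_{22}^{-1}=0$ and, for all $U\in\mathbf S^p$,*

$$\begin{aligned}(\mathcal PU)_{11}&=O(\varepsilon\|U\|+b\varepsilon\|U_{22}\|),\\(\mathcal PU)_{22}&=\mathcal P_2U_{22}+O(\varepsilon\|U\|+b\varepsilon\|U_{22}\|),\\(\mathcal PU)_{12}&=O(\lambda\|U\|+b\|U_{22}\|).\end{aligned}$$

The large factor $b$ multiplies only $U_{22}$, and this block is controlled by the diagonal part of the right-hand side.

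**Lemma 4.3.** *Let $\varepsilon$ and $\lambda$ be sufficiently small, and let $0\le\mu\le\eta$. Then $M_P(w,\mu)$ is nonsingular, and $M_P(w,\mu)\Delta=-\xi$ implies*

$$\|U_{22}\|=O(|\xi|_D+\varepsilon\|\Delta\|),\qquad\|\Delta\|=O(\|\xi\|+b|\xi|_D).$$

*Proof.* Let $\operatorname{svec}(R)$ be the third component of $\xi$. By Lemma 4.2, the $(2,2)$ block of the third equation reads

$$Z_{22}\circ U_{22}+\mathcal P_2U_{22}=-R_{22}+O(\varepsilon\|\Delta\|+b\varepsilon\|U_{22}\|).\tag{4.3}$$

The operator on the left has a bounded inverse, and $b\varepsilon\le\lambda$. This proves the first estimate. Lemma 4.2 now gives $\mathcal PU=O(\lambda\|\Delta\|+b|\xi|_D)$. Since $M(w,\mu)=M_*+O(\varepsilon)$, we obtain

$$M_*\Delta=-\xi+O(\lambda\|\Delta\|+b|\xi|_D).$$

The second estimate follows. Taking $\xi=0$ proves nonsingularity. $\square$

**Lemma 4.4.** *Under the hypotheses of Lemma 4.3, the steps (3.2) satisfy, for $1\le j\le s$,*

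$$\Delta^j=O(\varepsilon),\qquad r^j=O(\varepsilon),\qquad|r^j|_D=O(\varepsilon^2),\tag{4.4}$$

$$r^j=-[0,0,\operatorname{svec}(\mathcal PU^j)]+O(\varepsilon\|\Delta^j\|),\tag{4.5}$$

$$M_*\Delta^j=r^j-r^{j-1}+O(\varepsilon\|\Delta^j\|).\tag{4.6}$$

*Moreover, $U^1_{22}=\mu Z_{22}^{-1}-X_{22}+O(\varepsilon^2)$. For $j\ge2$, we have $U^j_{22}=O(\varepsilon^2)$ and $r^j=O(\lambda\varepsilon)$.*

*Proof.* If $\Delta^1,\dots,\Delta^j$ are $O(\varepsilon)$, then (A1) gives $r^j=r^{j-1}+M(w,\mu)\Delta^j+O(\varepsilon\|\Delta^j\|)$. This yields $r^j=O(\varepsilon)$, (4.5) and (4.6). We prove the other claims by induction.

We have $r^0=O(\varepsilon)$ and $|r^0|_D=O(\eta)$. Lemma 4.3 gives $\Delta^1=O(\varepsilon)$ and $U^1_{22}=O(\eta)$. Put $Y:=U^1_{22}-\mu Z_{22}^{-1}+X_{22}$, so that $\mathcal P_2U^1_{22}=\mathcal P_2Y$. For $\xi=r^0$, we have $R_{22}=X_{22}\circ Z_{22}-\mu I+O(\varepsilon^2)$. Thus (4.3) becomes

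$$Z_{22}\circ Y+\mathcal P_2Y=O(\varepsilon^2),$$

and $Y=O(\varepsilon^2)$. Lemma 4.2 and (4.5) then give $|r^1|_D=O(\varepsilon^2)$.

Let $j\ge2$, and assume (4.4) for $j-1$. Lemma 4.3 gives $\Delta^j=O(\varepsilon+b\varepsilon^2)=O(\varepsilon)$ and $U^j_{22}=O(\varepsilon^2)$. By Lemma 4.2 and (4.5), $|r^j|_D=O(\varepsilon^2)$ and $r^j=O(\lambda\varepsilon)$. $\square$

### 4.2. Superlinear convergence and its order

We write $\varepsilon_k:=\|w_k-w^*\|$. For $k\ge1$, we always pair $w_k$ with $\eta_k:=\mu_{k-1}$.

**Theorem 4.1.** *Suppose that Assumption 1 holds, $s=2$ and $0<\tau<1$. There is $\theta>0$ with the following property. If, for some $\eta_0>0$,*

$$\varepsilon_0\le\theta,\qquad w_0\in\mathcal N(\theta,\eta_0),\qquad\|r(w_0,0)\|^{1+\tau}\le\eta_0,\tag{4.7}$$

*then Algorithm 3.1 is well defined, $\{w_k\}\subset\mathcal W$, and (1.2) holds for $k\ge1$. The sequence converges to $w^*$ Q-superlinearly, with R-order at least $\min\{1+\tau,q(\tau)\}$.*

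*Proof.* By (4.1), $\mu_k\asymp\varepsilon_k^{1+\tau}$. Suppose that $\varepsilon_k,\lambda_k\le\theta_1$ and $\mu_k\le\eta_k$, where $\theta_1$ is small. Lemma 4.4 and (4.1) give

$$\varepsilon_{k+1}=O(\mu_k+\lambda_k\varepsilon_k),\qquad\lambda_{k+1}=O(\varepsilon_k^2/\mu_k)=O(\varepsilon_k^{1-\tau}).\tag{4.8}$$

Choose $\theta_1$ so small that the first estimate implies $\varepsilon_{k+1}\le\varepsilon_k/2$ and $\mu_{k+1}\le\mu_k=\eta_{k+1}$. Then choose $\theta\le\theta_1$ so small that $\varepsilon_k\le\theta$ implies $\lambda_{k+1}\le\theta_1$. By Lemma 4.1 (b) and (4.7), $\lambda_0=O(\theta+\theta^{1-\tau})$, so we may also require $\lambda_0\le\theta_1$.

By induction, (4.8) holds for all $k$, and $w_k\in\mathcal W$ by Lemma 4.1 (a). This proves (1.2) and $\varepsilon_{k+1}/\varepsilon_k\to0$.

For a large constant $C$, the numbers $\tilde\varepsilon_k:=C\varepsilon_k$ satisfy $\tilde\varepsilon_{k+1}\le\max\{\tilde\varepsilon_k^{1+\tau},\tilde\varepsilon_k\tilde\varepsilon_{k-1}^{1-\tau}\}$. Let $q':=\min\{1+\tau,q(\tau)\}$, so that $q'^2\le q'+1-\tau$. Take $k_0$ with $\tilde\varepsilon_{k_0}\le1/4$. Induction gives $\tilde\varepsilon_{k_0+i}\le2^{-q'^{\,i}}$ for all $i\ge0$. $\square$

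For comparison, we treat the method of [10], which forms a new matrix for the second step.

**Proposition 4.1.** *In the setting of Theorem 4.1, let the second step use $M_P(w^1,\mu_k)$. If $\theta$ is sufficiently small, the method is well defined and convergent, and $\varepsilon_{k+1}=O(\varepsilon_k^{\min\{1+\tau,2-\tau\}})$.*

*Proof.* By (4.4), the three quantities associated with $(w^1,\mu)$ are $O(\varepsilon)$, $O(\varepsilon/\mu)$ and $O(\varepsilon^2/\mu)$. Apply Lemma 4.3 to this pair with $\xi=r^1$. The second direction is $O(\varepsilon)$, and its block $U_{22}$ is $O(\varepsilon^2)$. By (A1) and Lemma 4.2, $|r^2|_D=O(\varepsilon^2)$ and $r^2=O(\varepsilon^3/\mu)$. Hence (4.8) holds with $\varepsilon_k^{2-\tau}$ in place of $\lambda_k\varepsilon_k$, and the same induction applies. $\square$

Next, we consider starting points closer to the central path. For $s=2$ and strict inequality in (4.9), the following result is essentially [9, Theorem 4.3].

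**Theorem 4.2.** *Suppose that Assumption 1 holds, $s\ge2$, $0<\rho\le1$ and*

$$0<\tau<\frac{(s-1)\rho}{1+\rho}.\tag{4.9}$$

*Let $\varepsilon_0$ and $\eta_0>0$ be sufficiently small, with $\|r(w_0,\eta_0)\|\le\eta_0^{1+\rho}$. Then Algorithm 3.1 is well defined, $\{w_k\}\subset\mathcal W$, $w_k\to w^*$ and $\varepsilon_{k+1}\asymp\varepsilon_k^{1+\tau}$. Equality is allowed in the upper bound of (4.9) if Step 1 uses $\mu_k:=\gamma\|r(w_k,0)\|^{1+\tau}$ with a sufficiently large constant $\gamma$.*

*Proof.* Suppose that $\|r(w,\eta)\|\le\eta^{1+\rho}$, with $\varepsilon$ and $\eta$ small. By (4.1), $\varepsilon=O(\eta)$, and hence $\lambda=O(\eta^\rho)$. Lemma 4.1 (a) gives $w\in\mathcal W$ and $\varepsilon\asymp\eta$. Moreover,

$$S_{12}=2(X\circ Z)_{12}-S_{21}^\top=O(\eta^{1+\rho}).$$

Thus $S/\eta=I+O(\eta^\rho)$, and $\mathcal P=O(\eta^\rho)$ by Lemma 3.1.

For any $\mu\le\eta$, it follows that $M_P=M_*+O(\eta^\rho)$. Then (4.5) gives $r^j=O(\eta^\rho\|r^{j-1}\|)$. Therefore $\|r^s\|\le C\eta^{1+s\rho}$, with $C$ independent of $\mu$.

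The algorithm uses $\mu\asymp\gamma\eta^{1+\tau}$, where $\gamma=1$ in its original form. Condition (4.9) is equivalent to $(1+\tau)(1+\rho)<1+s\rho$. Hence $\mu\le\eta/2$ and $\|r^s\|\le\mu^{1+\rho}$ for small $\eta$. In the case of equality, the same holds if we first take $\gamma$ large. So $(w^s,\mu)$ again satisfies the hypothesis, and $\|w^s-w^*\|\asymp\mu$. The result follows by induction. $\square$

With $\rho=1$, every order in $(1,(s+1)/2)$ is attained from the central path. The factor $\gamma$ gives the order $(s+1)/2$ itself.

## 5. Sharpness of the Orders

In this section, we compute the leading terms of one iteration for $p=2$, and then follow them through all iterations.

### 5.1. Assumptions and asymptotics of one iteration

**Assumption 2.** The data are three times continuously differentiable, $p=2$, $X(x^*)=\operatorname{diag}(a,0)$ and $Z^*=\operatorname{diag}(0,c)$, where $a,c>0$.

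Let $D$ and $D^2$ denote derivatives at $w^*$, and let $D^2r$ refer to $r(\cdot,0)$. We define

$$E:=\Big[0,0,\tfrac12\operatorname{svec}\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big],\qquad F:=[0,-\kappa y^*,\operatorname{svec}(I)],\qquad h:=M_*^{-1}E,$$

$$h_1:=M_*^{-1}F,\qquad h_2:=\tfrac12M_*^{-1}D^2r[h_1,h_1],\qquad h_{j+1}:=M_*^{-1}D^2r[h_1,h_j]\quad(j\ge2).$$

The vector $h_1$ is the tangent of the central path at $w^*$. We measure the deviation from the path by

$$d(w):=X_{11}Z_{11}-X_{22}Z_{22},\qquad e(w):=2(X\circ Z)_{12},$$

$$\ell(w):=\tfrac12e(w)+\tfrac c2DX_{12}[h_1]\,d(w),\qquad N(w,\eta):=\|r(w,\eta)-e(w)E\|.$$

If $R:=X\circ Z-\mu I$, then $d=R_{11}-R_{22}$ and $e=2R_{12}$. Thus $d$, $e$ and $\ell$ are fixed linear functionals of $r(w,\mu)$ for every $\mu$. Also, $|d|\le|r(w,\eta)|_D\le2N(w,\eta)$.

We use the following conditions.

- (B1) $\chi:=\frac c2DX_{12}[h]>0$ and $\alpha:=D^2d[h_1,h]>0$.
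- (B2) $\beta:=D^2d[h,h]>0$, $D^2d[h_1,h_s]>0$ and $D^2\ell[h_1,h_s]>0$.

They are satisfied by simple problems, as verified in Appendix B.

**Lemma 5.1.** *For $\delta\in\{0,1\}$, the convex problem*

$$\text{minimize}\ \ x_2\qquad\text{subject to}\quad\begin{bmatrix}1+x_1&x_1\\x_1&x_2-\delta x_1^2\end{bmatrix}\succeq0\tag{5.1}$$

*satisfies Assumptions 1 and 2 and (B1). For $\delta=1$, it also satisfies (B2) for every $s\ge2$.*

For $p=2$, the operator $\mathcal P$ has rank at most one.

**Lemma 5.2.** *Suppose that Assumption 2 holds. As $\varepsilon,\lambda\to0$,*

$$2(\mathcal PU)_{12}=\Big(\frac c2+o(1)\Big)\frac\omega\eta,\qquad(\mathcal PU)_{ii}=O\Big(\frac{\varepsilon|\omega|}\eta\Big)\quad(i=1,2),$$

*where $\omega=dU_{12}+eU_{22}+O(\varepsilon\eta\|U\|)$.*

*Proof.* Let $J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Then $SU-US^\top=\omega J$, where $\omega:=dU_{12}+S_{12}U_{22}-S_{21}U_{11}$. Since $S_{12}=e-S_{21}$ and $S_{21}=O(\varepsilon\eta)$, this $\omega$ has the stated form. We also have $SUZ-UZS=\omega JZ$.

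By the Cayley-Hamilton theorem, $S^{1/2}$ is a scalar multiple of $S+\sqrt{\det S}\,I$. Lemma 3.1 therefore gives

$$\mathcal PU=\omega\operatorname{sym}(JZB^{-1}),\qquad B:=2S\ \ \text{(HKM)},\qquad B:=S+\sqrt{\det S}\,I\ \ \text{(NT)}.$$

By (4.2) and $b\varepsilon\to0$, both $B/(2\eta)$ and its inverse have the form $\begin{pmatrix}1+o(1)&O(b)\\O(\varepsilon)&1+o(1)\end{pmatrix}$. Hence $2\eta ZB^{-1}$ has $(2,2)$ entry $c+o(1)$, and its other entries are $O(\varepsilon)$. This proves the lemma. $\square$

Fix a constant $K\ge1$. Let $\mathcal R(\theta)$ be the set of pairs $(w,\eta)$ that satisfy

$$N(w,\eta)\le\theta\eta\tag{5.2}$$

and, with $\mu:=\|r(w,0)\|^{1+\tau}$,

$$\varepsilon\le\theta,\qquad\mu\le\theta\eta,\qquad\varepsilon^2\le\theta d,\qquad d\le K\ell,\qquad\text{and, if }s\ge3,\quad\ell\varepsilon\eta\le\theta d^2.\tag{5.3}$$

In the next two lemmas, $o(\cdot)$ refers to $\theta\to0$, uniformly on $\mathcal R(\theta)$. Implied constants do not depend on $\theta$.

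On $\mathcal R(\theta)$ we have $\lambda=O(\theta)$, so the results of Subsection 4.1 apply for small $\theta$. In particular, $\varepsilon$, $d$ and $\ell$ are positive. Put $\sigma:=d/\eta$. Since $e=2\ell+O(d)$, both $r(w,0)$ and $r^0$ equal $\eta F+2\ell E+o(\eta)$. The vectors $E$ and $F$ are orthogonal. Together with (5.3), this gives

$$\begin{gathered}\varepsilon\asymp\eta+\ell,\qquad e=O(\ell),\qquad\sigma=O(\theta),\qquad b\varepsilon\le\theta\sigma,\\\varepsilon=o(\sigma),\qquad\sigma\varepsilon=O(\ell),\qquad\varepsilon^2=o(\ell).\end{gathered}\tag{5.4}$$

A superscript $+$ marks the quantities of the next pair $(w^s,\mu)$.

**Lemma 5.3.** *Suppose that Assumption 2 and (B1) hold, and that $(w,\eta)\in\mathcal R(\theta)$ with $\theta$ sufficiently small. Then*

$$\ell^+\asymp e^+\asymp\sigma^{s-1}\ell,\qquad N^+=O(\varepsilon\sigma^{s-2}\ell)=o(\ell^+).$$

*(a) If $\beta>0$, then $d^+\asymp N^+\asymp\varepsilon\sigma^{s-2}\ell$.*

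*(b) If $X$ is affine, $s=2$ and $\sigma\varepsilon\le\theta\eta$, then $d^+\asymp\eta\ell$.*

*Proof.* Put $e_j:=e(w^j)$, $N_j:=N(w^j,\mu)$ and $t_j:=\sigma^{j-1}\ell$. By (4.5) and Lemma 5.2,

$$e_j=-\Big(\frac c2+o(1)\Big)\Big(\sigma U^j_{12}+\frac e\eta U^j_{22}\Big)+O(\varepsilon\|\Delta^j\|).\tag{5.5}$$

We begin with the first step. Lemma 4.4 gives $N_1=O(\varepsilon^2)$ and $U^1_{22}=-(1/c+o(1))\eta$. Hence (5.4) and (5.5) yield

$$e_1=\tfrac12e-\tfrac c2\sigma U^1_{12}+o(\ell).\tag{5.6}$$

In particular, $r^1=\ell E+o(\varepsilon)$, and (4.6) gives

$$\Delta^1=-\eta h_1-\ell h+o(\varepsilon).\tag{5.7}$$

Thus $\sigma U^1_{12}=-DX_{12}[h_1]\,d+o(\ell)$. By (5.6) and the definition of $\ell$, we get $e_1=(1+o(1))\ell$.

Next, we show by induction on $j$ that

$$e_j=(\chi^{j-1}+o(1))t_j,\qquad bN_j=o(t_j),\qquad\text{and, if }j<s,\quad\ell N_j/\eta=o(t_{j+1}).\tag{5.8}$$

Since $1/b=O(1)$, the second relation implies $N_j=o(t_j)$. For $j=1$, the last two relations follow from $N_1=O(\varepsilon^2)$ and (5.4).

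Let $2\le j\le s$, and assume (5.8) for $j-1$. Lemma 4.3 gives

$$\Delta^j=O(t_{j-1}),\qquad U^j_{22}=O(N_{j-1}+\varepsilon t_{j-1}).$$

Hence $eU^j_{22}/\eta=O(\ell N_{j-1}/\eta+b\varepsilon t_{j-1})=o(t_j)$. By Lemma 5.2,

$$\mathcal PU^j=O(t_j),\qquad(\mathcal PU^j)_{ii}=O(\varepsilon t_j).\tag{5.9}$$

Then (4.5) gives $r^j=o(t_{j-1})$ and $N_j=O(\varepsilon t_{j-1})$, and (4.6) gives

$$\Delta^j=-e_{j-1}h+o(t_{j-1}).\tag{5.10}$$

Substitution into (5.5) yields $e_j=\chi\sigma e_{j-1}+o(t_j)$. Moreover, $bN_j=O(b\varepsilon t_{j-1})=o(t_j)$. If $j<s$, then $s\ge3$, so $\ell\varepsilon/\eta\le\theta\sigma^2$ and $\ell N_j/\eta=o(t_{j+1})$. This proves (5.8). The first assertion of the lemma follows, since $\ell^+=e_s/2+O(N_s)$.

To compute $d^+$, apply the functional $R_{11}-R_{22}$ to (3.2) with $j=s$. Taylor's formula and (5.9) give

$$d^+=D^2d[v,\Delta^s]+o(\varepsilon t_{s-1})+O(\varepsilon t_s),\qquad v:=w^{s-1}-w+\tfrac12\Delta^s.\tag{5.11}$$

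By (5.7) and (5.10), $v=-\eta h_1-\zeta\ell h+o(\varepsilon)$, where $\zeta=3/2$ for $s=2$ and $\zeta=2$ for $s\ge3$. Therefore

$$d^+=e_{s-1}\big(\alpha\eta+\zeta\beta\ell+o(\varepsilon)\big),$$

which proves (a).

In case (b), the function $d$ is quadratic, so the $o$-term in (5.11) is absent. The other error is $O(\sigma\varepsilon\ell)=o(\eta\ell)$. Furthermore, for all vectors $v$ and $v'$,

$$D^2d[v,v']=DZ_{11}[v]\,DX_{11}[v']-DX_{22}[v]\,DZ_{22}[v']+(\text{the same with }v,v'\text{ exchanged}).$$

The diagonal entries of the equations defining $h$ and $h_1$ give $DZ_{11}[h]=DX_{22}[h]=0$, $DZ_{11}[h_1]=1/a$ and $DX_{22}[h_1]=1/c$. Thus $\alpha=DX_{11}[h]/a-DZ_{22}[h]/c$.

Likewise, the diagonal entries of (4.6) show that $DZ_{11}[\Delta^2]$ and $DX_{22}[\Delta^2]$ are $O(\varepsilon^2)$. For $v$ in (5.11), they give $DZ_{11}[v]=-\eta/a+o(\eta)$ and $DX_{22}[v]=-\eta/c+o(\eta)$. With (5.10), we obtain

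$$d^+=(\alpha+o(1))\eta\ell+O(\varepsilon^3).$$

Finally, $\varepsilon^3\le\theta\eta\sigma\varepsilon=o(\eta\ell)$. This proves (b). $\square$

**Lemma 5.4.** *Suppose that Assumption 2 and (B1) hold and that $\beta>0$. Let $(w,\eta)\in\mathcal R(\theta)$, where $\theta$ is sufficiently small and $\varepsilon$ is sufficiently small in terms of $\theta$. Assume either that $\tau>(s-1)/2$, or that $s=2$ and $\ell\ge\eta$. Then $\varepsilon^+\le\varepsilon/2$, and the next pair satisfies (5.3). If $\tau<1$, it also satisfies (5.2).*

*Proof.* We may assume $\varepsilon^\tau\le\theta$. By (4.1) and Lemma 5.3, $\varepsilon^+=O(\mu+\ell^+)=O(\theta\varepsilon)$. Hence $\varepsilon^+\le\varepsilon/2$, and $\mu^+/\mu=O(\theta^{1+\tau})$ is at most $\theta$. Also, $d^+=o(\ell^+)$.

To prove $(\varepsilon^+)^2\le\theta d^+$, note that

$$\frac{(\ell^+)^2}{d^+}\asymp\frac{\sigma^s\ell}\varepsilon=O(\theta^2),\qquad\frac{\mu^2}{d^+}\asymp\frac{\varepsilon^{1+2\tau}}{\sigma^{s-2}\ell}.$$

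By (5.4), the last quotient is $O(\varepsilon^{2\tau+1-s})$. If $s=2$ and $\ell\ge\eta$, it is $O(\varepsilon^{2\tau})$. In either case it tends to zero with $\varepsilon$.

If $s\ge3$, then $\tau>1$, and

$$\frac{\ell^+\varepsilon^+\mu}{(d^+)^2}=O\Big(\frac{\mu^2}{\varepsilon^2\sigma^{s-3}\ell}+\frac{\sigma^2\mu}{\varepsilon^2}\Big)=O(\varepsilon^{2\tau+1-s}+\varepsilon^{\tau-1}),$$

which is at most $\theta$ for small $\varepsilon$. Finally, $N^+/\mu=O(\varepsilon^{1-\tau})$, which gives (5.2) when $\tau<1$. $\square$

### 5.2. Exact orders

**Theorem 5.1.** *Suppose that Assumptions 1 and 2, (B1) and (B2) hold.*

*(a) Let $s=2$ and $1/2<\tau<1$, and let $w_0=\bar w(\eta_0)$ with $\eta_0$ sufficiently small. Then $w_k\to w^*$ and*

$$\varepsilon_{k+1}\asymp\varepsilon_k\varepsilon_{k-1}^{1-\tau}\ \text{ for large }k,\qquad\lim_{k\to\infty}\frac{\log\varepsilon_{k+1}}{\log\varepsilon_k}=q(\tau).\tag{5.12}$$

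*(b) Let $s=2$ and $\sqrt2-1<\tau<1$. Arbitrarily close to $w^*$, there are starting points that satisfy (4.7) and for which (5.12) holds.*

*(c) Let $s\ge2$ and $\tau>\max\{1,(s-1)/2\}$. There is $\theta'>0$ such that, for every sufficiently small $\eta_0$, Algorithm 3.1 started at $\bar w(\eta_0)$ produces an iterate outside $\bigcup_{\eta>0}\mathcal N(\theta',\eta)$.*

*Proof.* A subscript $k$ now marks the quantities of the pair $(w_k,\eta_k)$.

*The first iteration in (a) and (c).* On the central path we have $S=\eta_0I$, so $\mathcal P=0$. Also, $r^0=\eta_0F+o(\eta_0)$ as $\eta_0\to0$. Taylor's formula gives

$$r^j=D^2r[w^{j-1}-w_0+\tfrac12\Delta^j,\Delta^j]+o(\eta_0\|\Delta^j\|).$$

By induction, $\Delta^j=-\eta_0^jh_j+o(\eta_0^j)$, and hence $r^s=\eta_0^{s+1}D^2r[h_1,h_s]+o(\eta_0^{s+1})$. By (B2),

$$d_1\asymp\ell_1\asymp N_1\asymp\eta_0^{s+1},\qquad\eta_1\asymp\eta_0^{1+\tau},\qquad\varepsilon_1=O(\eta_1+d_1).$$

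Fix $K\ge1$ with $d_1\le K\ell_1$ for all small $\eta_0$, and then fix a small $\theta$. Since $2+2\tau>s+1$, we have $\eta_1^2=o(d_1)$. It follows that $(w_1,\eta_1)$ satisfies (5.3) for small $\eta_0$. In case (a), it also satisfies (5.2).

*The recursion for the exponents.* For a pair in $\mathcal R(\theta)$, define $u_k$ and $v_k$ by $\ell_k=\varepsilon_k^{1+u_k}$ and $\sigma_k=\varepsilon_k^{v_k}$. Put $\varrho_k:=\log\varepsilon_{k+1}/\log\varepsilon_k$. If the pairs with indices $k$ and $k+1$ lie in $\mathcal R(\theta)$, then (5.4) and Lemma 5.3 give the following relations, each up to an error $O(1/|\log\varepsilon_k|)$:

$$\begin{gathered}0\le u_k,v_k\le1,\qquad\varrho_k=\min\{1+\tau,\ 1+u_k+(s-1)v_k\},\\1+u_{k+1}=\frac{1+u_k+(s-1)v_k}{\varrho_k},\qquad v_{k+1}=\frac{1-\tau+u_k+(s-2)v_k}{\varrho_k}.\end{gathered}\tag{5.13}$$

*Proof of (a).* By Lemma 5.4, all pairs with $k\ge1$ lie in $\mathcal R(\theta)$, and $\varepsilon_k\to0$. Let $A:=1+\limsup u_k\in[1,2]$ and $\bar v:=\limsup v_k$. The function $u\mapsto(1-\tau+u)/\min\{1+\tau,1+u\}$ is increasing. Hence (5.13) gives

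$$\bar v\le\max\Big\{\frac{A-\tau}{1+\tau},\ \frac{A-\tau}A\Big\}<\tau A.$$

The strict inequality uses $\tau>1/2$, through $A(1-\tau-\tau^2)<1/2<\tau$ and $\tau(A^2+1)>A$.

If $A>1$, then (5.13) also gives $A\le(A+\bar v)/(1+\tau)<A$, which is impossible. Thus $u_k\to0$ and $\bar v<\tau$. Consequently,

$$\varrho_k=1+v_k+o(1),\qquad v_{k+1}=\frac{1-\tau}{1+v_k}+o(1).$$

The map $v\mapsto(1-\tau)/(1+v)$ is a contraction of $[0,\infty)$, with fixed point $q(\tau)-1$. Therefore $\varrho_k\to q(\tau)$.

Since $q(\tau)<1+\tau$, we have $\eta_k=o(\varepsilon_k)$, and hence $\ell_k\asymp\varepsilon_k$ for large $k$. Lemma 5.3 then gives $\varepsilon_{k+1}\asymp\sigma_k\varepsilon_k$ and $\sigma_k\asymp\varepsilon_{k-1}^{1-\tau}$. This proves (5.12).

*Proof of (b).* Write $q:=q(\tau)$. The condition $\tau>\sqrt2-1$ is equivalent to $q<1+\tau$. For small $t>0$, put $\eta_0:=t^{(1+\tau)/q}$. By the implicit function theorem, there is $w_0$ near $w^*$ with

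$$r(w_0,\eta_0)=tE+\big[0,0,\operatorname{svec}(\operatorname{diag}(t^{2/q},0))\big].$$

Then $\varepsilon_0\asymp\ell_0\asymp t$, $d_0=N_0=t^{2/q}$ and $\sigma_0=t^{q-1}$. For small $t$, the pair lies in $\mathcal R(\theta)$ and $\ell_0\ge\eta_0$. By (4.2),

$$\|X^{1/2}ZX^{1/2}-\eta_0I\|^2=\operatorname{tr}\big((S-\eta_0I)^2\big)=O(\lambda_0\eta_0^2)$$

at $w_0$, and $\lambda_0\to0$ as $t\to0$. Hence (4.7) holds as well.

Fix $\zeta>0$ with $q-1+\zeta<\tau$. For small $t$, we have $|v_0-(q-1)|\le\zeta$. Suppose that the $k$-th pair lies in $\mathcal R(\theta)$, with $\varepsilon_k\le\varepsilon_0$, $\ell_k\ge\eta_k$ and $|v_k-(q-1)|\le\zeta$. Lemma 5.4 puts the next pair in $\mathcal R(\theta)$. Since $\ell_k\asymp\varepsilon_k$, we get

$$\frac{\ell_{k+1}}{\eta_{k+1}}\asymp\varepsilon_k^{v_k-\tau},\qquad v_{k+1}=\frac{1-\tau}{1+v_k}+O\Big(\frac1{|\log\varepsilon_k|}\Big).$$

By the contraction property, the induction hypotheses persist if $t$ is small. The end of the proof of (a) now gives (5.12).

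*Proof of (c).* Suppose that every iterate lies in the union, where $\theta'\le1/2$. We claim that, for small $\theta'$, all pairs with $k\ge1$ lie in $\mathcal R(\theta)$.

Assume that the $k$-th pair satisfies (5.3) and $N_k\asymp d_k$, as it does for $k=1$. Let $w_k\in\mathcal N(\theta',\tilde\eta)$. Lemma 4.1 (b) gives $d_k=O(\theta'\tilde\eta+\theta d_k)$, so $d_k=O(\theta'\tilde\eta)$. Also, $\tilde\eta\le\operatorname{tr}(X(x_k)Z_k)=O(\eta_k+N_k)$. Thus $N_k=O(\theta'(\eta_k+N_k))$, and (5.2) holds if $\theta'$ is small in terms of $\theta$. Lemmas 5.3 and 5.4 complete the induction and show that $\varepsilon_k\to0$.

Put $\pi_k:=u_k+(s-2)v_k$ and $\bar\pi:=\limsup\pi_k$. Since $v_{k+1}\ge0$, (5.13) gives $\bar\pi\ge\tau-1>0$. Choose a subsequence along which $\pi_{k+1}\to\bar\pi$, $\pi_k\to\pi$ and $v_k\to v$. Then $0\le v\le1$ and $0\le\pi\le\min\{\bar\pi,s-1\}$.

Suppose first that $\pi+v\ge\tau$. Then $\varrho_k\to1+\tau$ along the subsequence, and

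$$\bar\pi+s-1=\frac{1+\pi+v+(s-2)(2+\pi)}{1+\tau}\le\frac{(s-1)(2+\pi)}{1+\tau}<\pi+s-1.$$

For $s=2$, the last inequality follows from $\tau>1$. For $s\ge3$, it follows from $1+\tau>(s+1)/2$ and $(s-3)\pi\le(s-3)(s-1)$. This contradicts $\pi\le\bar\pi$.

Suppose next that $\pi+v<\tau$. Then $u_{k+1}\to0$ along the subsequence, and

$$\bar\pi=\frac{(s-2)(1-\tau+\pi)}{1+\pi+v}.$$

Since $\bar\pi>0$, we have $s\ge3$ and

$$\bar\pi<\frac{(s-2)\big(\pi-\frac{s-3}2\big)}{1+\pi}\le\pi.$$

The last inequality is equivalent to $\big(\pi-\frac{s-3}2\big)^2+\frac{(s-3)(s-1)}4\ge0$. This is again a contradiction. $\square$

The order in Theorem 4.1 is therefore best possible for every $\tau\in(0,1)$. For $\tau\le\sqrt2-1$ this follows from Theorem 4.2, and for larger $\tau$ from Theorem 5.1 (b). Since $q(\tau)<2-\tau$, Proposition 4.1 also shows that in cases (a) and (b) the reuse of the matrix strictly lowers the order.

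Condition (B2) excludes affine $X$, for which $\beta=0$. The threshold $1/2$ nevertheless remains sharp in that case.

**Theorem 5.2.** *Suppose that Assumptions 1 and 2 and (B1) hold and that $X$ is affine, as in the linear SDP (5.1) with $\delta=0$. Let $s=2$, $1/2<\tau<(\sqrt5-1)/2$ and $0<\rho<1$. For every sufficiently small $\eta_0>0$, there is $w_0\in\mathcal W$ with $\varepsilon_0=O(\eta_0)$ and $\|r(w_0,\eta_0)\|\le\eta_0^{1+\rho}$ from which Algorithm 3.1 converges to $w^*$ with R-order at most $3/2$.*

*Proof.* Take $K=1$, a small $\theta$, and $\rho'\in(\max\{\rho,1/2\},1)$. Choose $w_0$ with

$$r(w_0,\eta_0)=e_0E+[0,0,\operatorname{svec}(\operatorname{diag}(d_0,0))],\qquad d_0:=\eta_0^{1+\rho'},$$

where $e_0=O(d_0)$ is determined by $\ell_0=d_0$. For small $\eta_0$, this point satisfies the stated bounds, as well as

$$(w,\eta)\in\mathcal R(\theta),\qquad\sigma\varepsilon\le\theta\eta,\qquad d=O(\varepsilon^{2/(1+\tau)}).\tag{5.14}$$

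We show that one iteration preserves (5.14) when $\varepsilon$ is small. Lemma 5.3 gives $d^+\asymp\eta\ell$ and $\ell^+\asymp\sigma\ell$. The proof of Lemma 5.4 gives $\varepsilon^+=O(\mu+\ell^+)$, $\varepsilon^+\le\varepsilon/2$, and all the conditions of $\mathcal R(\theta)$ except $(\varepsilon^+)^2\le\theta d^+$.

Since $\max\{\eta,\ell\}\asymp\varepsilon$ and $\varepsilon^2=O(\min\{\eta,\ell\})$, we have $\varepsilon^3=O(\eta\ell)$. Hence

$$\frac{(\varepsilon^+)^2}{d^+}=O\Big(\frac{\mu^2}{\eta\ell}+\frac{\sigma^2\ell}\eta\Big)=O(\varepsilon^{2\tau-1}+\theta^2),$$

$$\frac{\sigma^+\varepsilon^+}\mu=O\Big(\frac{\eta\ell}\mu+\frac{d\ell^2}{\mu^2}\Big)=O\big(\varepsilon^{1-\tau}+\varepsilon^{2/(1+\tau)-2\tau}\big).$$

The exponents are positive because $\tau>1/2$ and $\tau(1+\tau)<1$. Thus both quotients are at most $\theta$. Finally, $d^+=O(\varepsilon^2)$ and $\mu=O(\varepsilon^+)$ give the last condition in (5.14), with a constant independent of the previous one.

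Consequently, for all $k$,

$$d_{k+1}\ell_{k+1}\asymp d_k\ell_k^2\ge(d_k\ell_k)^{3/2}.$$

Hence $|\log(d_k\ell_k)|\le C(3/2)^k$ for some $C$. Since $d_k\ell_k=O(\varepsilon_k^2)$, the R-order is at most $3/2$. $\square$

## 6. Concluding Remarks

We determined the worst-case local R-order of the two-step method of [9] over the starting points (4.7), for the HKM and NT scalings and every $\tau\in(0,1)$. Superlinear convergence does not require $\tau<1/2$. However, the guarantee of order $1+\tau$ cannot be extended beyond $\tau=1/2$, even for starting points on the central path. With $s$ steps per matrix, the corresponding threshold for the order is $(s+1)/2$.

The lower bounds on the errors are worst-case results, proved for $2\times2$ constraints. We have not determined the typical order for larger matrices, or the behavior after the exit in Theorem 5.1 (c). For the unmodified Step 1, the exact behavior from the central path also remains open at $\tau=(s-1)/2$, and at $\tau=1$ when $s=2$.

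## Appendix A.

This appendix proves Lemma 4.2. Put $G:=S/\eta$ and $G_0:=\operatorname{diag}(X_{11}Z_{11},X_{22}Z_{22})/\eta$. By Lemma 4.1, $G_0=I+O(\lambda)$, and $G-G_0$ has the form

$$\begin{bmatrix}O(b\varepsilon)&O(b)\\O(\varepsilon)&O(b\varepsilon)\end{bmatrix}.\tag{A.1}$$

We first show that $F_\pm:=G^{\pm\nu}-G_0^{\pm\nu}$ also has the form (A.1). Let $Q:=\operatorname{diag}(I,\eta^{-1/2}I)$, which commutes with $G_0$. Both off-diagonal blocks of $Q(G-G_0)Q^{-1}$ are $O(\varepsilon/\sqrt\eta)=O(\sqrt{b\varepsilon})$. Thus $QGQ^{-1}$ is close to $I$.

Near $I$, the maps $A\mapsto A^{\pm\nu}$ are power series in $A-I$. Their derivatives at the block diagonal matrix $G_0$ act on each block separately. Taylor's formula therefore shows that $QF_\pm Q^{-1}$ has diagonal blocks $O(b\varepsilon)$ and off-diagonal blocks $O(\varepsilon/\sqrt\eta)$. Undoing the conjugation gives (A.1).

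Next, put $V:=UZ$, $u:=\|U\|$ and $v:=\|U_{22}\|$. By (4.2),

$$V=\begin{bmatrix}O(\varepsilon u)&O(u)\\O(\eta u+\varepsilon v)&U_{22}Z_{22}+O(\varepsilon u)\end{bmatrix}.$$

Let $t:=\varepsilon u+b\varepsilon v$. We multiply blocks, using $b\eta=\varepsilon$ and $b\varepsilon\le\lambda\le1$. This gives

$$F_+V=\begin{bmatrix}O(t)&O(\lambda u+bv)\\O(\varepsilon t)&O(t)\end{bmatrix},\qquad VF_-,\ F_+VF_-=\begin{bmatrix}O(t)&O(\lambda u+bv)\\O(\varepsilon u)&O(t)\end{bmatrix}.$$

By Lemma 3.1, $2\nu\mathcal PU$ is the symmetric part of

$$\big(G_0^\nu VG_0^{-\nu}-V\big)+F_+VG_0^{-\nu}+G_0^\nu VF_-+F_+VF_-.$$

The last three terms satisfy the error bounds of the lemma. The $(i,j)$ block of the first term is $O(\lambda\|V_{ij}\|)$, which also satisfies them unless $i=j=2$. The symmetric part of its $(2,2)$ block is $2\nu\mathcal P_2U_{22}+O(\varepsilon u)$, where

$$\mathcal P_2Y:=\frac1{2\nu}\operatorname{sym}\big((X_{22}Z_{22})^\nu\,YZ_{22}\,(X_{22}Z_{22})^{-\nu}-YZ_{22}\big).$$

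Since $X_{22}Z_{22}=\eta(I+O(\lambda))$, this operator has norm $O(\lambda)$. It vanishes at $Y=X_{22}$ and at $Y=Z_{22}^{-1}$, because $YZ_{22}$ then commutes with $X_{22}Z_{22}$. $\square$

## Appendix B.

This appendix proves Lemma 5.1. The KKT point of (5.1) is $x^*=0$, $Z^*=\operatorname{diag}(0,1)$, so $a=c=1$ and strict complementarity holds. Nondegeneracy holds because $\nabla X_{22}(0)\ne0$. The critical cone is the $x_1$-axis, on which the second-order form, including its curvature term, is $(2\delta+2)x_1^2$. Hence Assumptions 1 and 2 hold.

The equation $\nabla_xL=0$ defines the affine set

$$Z_{11}=z,\qquad Z_{12}=\delta x_1-z/2,\qquad Z_{22}=1,$$

with coordinates $(x_1,x_2,z)$. Its tangent space is the kernel of the first two rows of $M_*$, and $D^2(\nabla_xL)$ vanishes on that space. Thus $h$ and all $h_j$ are tangent vectors. On this set, with $T:=\operatorname{tr}(XZ)$,

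$$d=z-x_2+x_1z+\delta x_1^2,\qquad T=z+x_2+\delta x_1^2,$$

$$e=(1+\delta)x_1-\tfrac12z+(\delta x_1-\tfrac12z)(x_1+x_2)+x_1z+(\text{cubic terms}).$$

The values of $(Dd,DT,De)$ at $h$ and $h_1$ are $(0,0,1)$ and $(0,2,0)$, respectively. Therefore

$$h=\Big(\frac1{1+\delta},0,0\Big),\qquad h_1=\Big(\frac1{2(1+\delta)},1,1\Big).$$

For $\delta=0$, we get $\chi=1/2$ and $\alpha=1$. For $\delta=1$, we get $\chi=1/4$, $\alpha=3/4$, $\beta=1/2$ and $\ell=e/2+d/8$.

It remains to check the last two inequalities of (B2) for $\delta=1$. For a tangent vector $v=(x_1,x_2,z)$,

$$D^2d[h_1,v]=\tfrac32x_1+\tfrac14z,\qquad D^2T[h_1,v]=\tfrac12x_1,\qquad D^2e[h_1,v]=2x_1-\tfrac14x_2-\tfrac38z.$$

In the coordinates $\Phi(v):=(D\ell[v],Dd[v],DT[v])^\top$, these identities read

$$\begin{bmatrix}D^2\ell[h_1,v]\\D^2d[h_1,v]\\D^2T[h_1,v]\end{bmatrix}=\Lambda\Phi(v),\qquad\Lambda:=\begin{bmatrix}19/16&-1/64&1/128\\3/2&1/8&5/16\\1/2&0&1/16\end{bmatrix}.$$

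Hence $\Phi(h_2)=\frac12\Lambda(0,0,2)^\top=\frac1{128}(1,40,8)^\top$, and $\Phi(h_{j+1})=\Lambda\Phi(h_j)$ for $j\ge2$.

Consider the cone of vectors $\phi$ with $\phi_1>0$, $0<\phi_2\le40\phi_1$ and $0<\phi_3\le8\phi_1$. It contains $\Phi(h_2)$. For $\phi$ in this cone,

$$(\Lambda\phi)_1\ge\tfrac9{16}\phi_1,\qquad0<(\Lambda\phi)_2\le9\phi_1,\qquad0<(\Lambda\phi)_3\le\phi_1,$$

so $\Lambda$ maps the cone into itself. Therefore $\Lambda\Phi(h_s)$ has positive entries, and (B2) holds for every $s\ge2$. $\square$
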